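# Learning Near-Optimal Heuristic Functions for A\* Search from Constantly Many Samples of Independent Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free guarantees for learning a table of A\* heuristic values need at least as many samples as there are vertices. They also leave open how to compute a good table and how well the best table performs. We address all three issues for arbitrary graphs of out-degree at most $d$ whose edge weights are independent and lie in a constant range $[1,\ell]$. From $\mathrm O(\varepsilon^{-2}\lg d)$ samples, regardless of the size of the graph, we learn a heuristic function in near-linear time. With it, A\* matches within a factor of $1+\varepsilon$ the expected path cost of *every* forward search algorithm with a given budget, including algorithms that know the distribution. If the competitor spends $W$ expansions per edge of a fewest-edge path to the goal, A\* spends $\mathrm{poly}(W)$ for fixed $\varepsilon$ and $d$. We prove that the number of samples is optimal, and that the degree of the polynomial must grow polynomially in $1/\varepsilon$ for any heuristic function. Finally, we show that a learned heuristic function on vertex pairs competes, again with polynomial overhead, with all algorithms that adaptively probe edges anywhere in the graph.

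## 1 Introduction

Suppose that we repeatedly look for a cheap path to a goal $t$ in a large graph whose edge weights vary between instances. A\* search [10] does so with the help of a heuristic function, which assigns a number $\rho_v$ to each vertex $v$. When past instances are available, it is natural to learn these numbers from them.

Sakaue and Oki [15] initiated the study of the sample complexity of this task. For $n$ vertices, they placed the pseudo-dimension of the performance of A\* between $\Omega(n)$ and $\mathrm O(n^2\lg n)$, and at $\tilde\Theta(n)$ for small integer weights. These bounds tell us when training performance predicts test performance. They do not yet show that learning produces a good search algorithm. First, A\* is used when $n$ is huge, so $n$ training instances are rarely available. Second, uniform convergence gives no method for optimizing $\rho$. Third, even the best $\rho$ might be far worse than some other way of exploiting the data.

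The classical optimality theorem for A\* [5] does not settle the third point. Its competitors receive the same heuristic function and must always return an optimal path. In a data-driven setting, the natural competitor is any program tailored to the distribution of instances. This leads to our question: *can we efficiently learn, from few instances, a heuristic function with which A\* is nearly as good as the best search algorithm for the unknown distribution?*

### 1.1 Our contribution

We answer this question affirmatively for independent weights in $[1,\ell]$, where $\ell$ is a constant. Every edge may have its own unknown distribution, and the graph is any digraph of out-degree at most $d$. Let $L$ be the least number of edges on a path from the start to $t$. We call an algorithm *forward* if it expands the vertices of its output path in path order. Examples are Dijkstra's algorithm, greedy best-first search, beam search, and A\* without reopening, even with heuristics that depend on everything observed so far.

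1. Section 3 gives a near-linear-time learner that uses $\mathrm O(\varepsilon^{-2}\lg d)$ samples. With its output, A\* is within a factor of $1+\varepsilon$ in expected cost of every forward algorithm that expands $WL$ vertices on average. At constant confidence, A\* expands at most $L\,(W/\varepsilon)^{\mathrm O(\varepsilon^{-3}\lg d)}$ vertices. On graphs of polynomial growth, such as grids, $\ell$ samples suffice to come within $1+\varepsilon$ of the expected *optimal* cost with $L\,\mathrm{polylog}(L)$ expansions.

2. Section 4 shows that $\Omega(\varepsilon^{-2}\lg d)$ samples are necessary. It also shows that A\* can need $L\,W^{\Omega(\varepsilon^{-1/3})}$ expansions however $\rho$ is chosen. Thus the sample complexity is $\Theta(\varepsilon^{-2}\lg d)$, and for fixed $d$ the best exponent of $W$ is $\varepsilon^{-\Theta(1)}$.

3. Section 5 removes the restriction to forward competitors when in-degrees are also bounded. We learn in polynomial time a heuristic function on pairs of vertices. A bidirectional search guided by it is within $1+\varepsilon$ of *any* algorithm that probes $T$ edges, and it makes $(T/\varepsilon)^{\mathrm O(\varepsilon^{-2}\lg d)}$ probes.

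In particular, any expected path cost attainable with polynomially many probes is attainable, up to a factor of $1+\varepsilon$, by polynomial heuristic search with an efficiently learned heuristic function. Some assumption on the distribution is needed: for correlated weights, the first result fails unless $n^{\Omega(1)}$ samples are given (Example 1).

### 1.2 Related work

**Data-driven algorithm design.** Sakaue and Oki [15] work in the framework of Gupta and Roughgarden [8]. Futuhi and Sturtevant [6] extended their analysis to pattern databases and neural networks, where the bounds scale with the size of the abstraction or the network. These results hold for arbitrary distributions and control the generalization gap. We assume more about the distribution and control the search performance itself. Guo et al. [7] used independence to bound the sample complexity of other problems, including Pandora's box.

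**Search with random weights.** Karp and Pearl [13] showed that committing to a vertex after each bounded lookahead finds near-optimal paths in a binary tree with i.i.d. weights. Pemantle [14] refined the analysis of that model. Closest to our argument is the work of Addario-Berry and Maillard [1]. They showed that blockwise greedy search is asymptotically optimal among polynomial-query algorithms for a known Gaussian model on the binary tree. We borrow the principle behind these results: lookahead achieves typical progress, and few queries cannot uncover atypical progress. Our results extend it to arbitrary graphs and unknown distributions, realize it by a static heuristic function, and cover competitors that probe in any order.

Haghtalab et al. [9] analyzed lazy edge evaluation under independent edge failures. Karntikoon et al. [12] estimated distances from few probes of independent weights and showed that finding a short path can need many. Our staircase-shaped heuristic makes A\* behave much like enforced hill-climbing [11], and our bound on overfitting resembles those for greedy lattice animals [3]. Heuristic functions on pairs go back to front-to-front bidirectional search [4].

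## 2 Preliminaries

We fix an integer $\ell\ge2$. Constants hidden in asymptotic notation may depend on $\ell$.

### 2.1 Background on concentration

We use the following consequence of Talagrand's convex distance inequality [16, Theorem 4.1.1].

**Proposition 1.** *Let $\mathcal A$ and $\mathcal B$ be events in a product probability space. Suppose that every $y\in\mathcal A$ has a set of at most $k$ coordinates such that every $z\in\mathcal B$ differs from $y$ in at least $x$ of them. Then $\Pr[\mathcal A]\Pr[\mathcal B]\le \exp(-x^2/(4k))$.*

### 2.2 Problem formulation

**Path-finding instances.** Let $G=(V,E)$ be a known simple digraph with $n$ vertices and out-degree at most $d$, where $d\ge2$. The goal $t$ is reachable from every vertex. An instance consists of a start $s\ne t$ and a weight vector $w\sim\mathcal D$. A *link* is an unordered pair of adjacent vertices, and its value consists of the weights of the one or two edges between them.

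**Assumption 1.** *All weights lie in $[1,\ell]$, and the values of distinct links are independent under $\mathcal D$.*

This covers both directed and undirected graphs. A learner receives $N$ independent samples from $\mathcal D$.

We write $w(P)$ for the cost of a path $P$, $\mathrm{dist}_w$ for weighted distance, and $\mathrm{hop}$ for unweighted distance. We put $L=\mathrm{hop}(s,t)$. Let $\beta(r)$ be the largest number of vertices reachable from one vertex within $r$ hops. Then $\beta(r)\le d^{r+1}$ and $\beta(r+r')\le\beta(r)\beta(r')$.

**Algorithm description.** Given $\rho\in\mathbb R^V$, the A\* algorithm $A_\rho$ keeps a list OPEN, initially $\{s\}$, and the cost $g_v$ of the best path found to each $v$. It repeatedly selects a vertex of OPEN that minimizes $g_v+\rho_v$. As in [15], ties are broken by a fixed order on $V$. If the selected vertex is $t$, it returns the path found. Otherwise it *expands* the vertex: it removes the vertex from OPEN, relaxes its outgoing edges, and inserts newly reached vertices. With *reopening*, an expanded vertex returns to OPEN when its $g$-value decreases. Our statements about $A_\rho$ hold with and without reopening.

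**Competitors.** Competitors know $G$, $s$, and $\mathcal D$, and may use randomness and unlimited computation.

A *forward algorithm* adaptively expands vertices other than $t$, each at most once. Expanding $v$ reveals all links at $v$. The output must be a path $s=v_0,\dots,v_k=t$ such that $v_0,\dots,v_{k-1}$ were expanded in this order. For $W\ge1$, let $\mathrm{Fwd}_W(s)$ be the infimum of the expected cost over forward algorithms with at most $WL$ expansions in expectation.

A *probing algorithm* adaptively reveals links anywhere in $G$. It outputs a simple $s$–$t$ path all of whose links it has probed. For $T\ge L$, let $\mathrm{All}_T(s)$ be the infimum of the expected cost over such algorithms with at most $T$ probes.

Both benchmarks lie in $[L,\ell L]$. We will use the following standard fact about passage times (cf. [16]).

**Lemma 1.** *There is a constant $c_0$ with the following property. Let $X$ be the minimum of $w(P)$ over a fixed nonempty family of simple paths with at most $k$ edges. Then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{c_0k\lambda^2}$ for all real $\lambda$.*

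*Proof.* To raise $X$ from at most $a$ to at least $a+x$, one must change at least $x/\ell$ links of a minimizing path. Proposition 1 gives $\Pr[X\le a]\Pr[X\ge a+x]\le e^{-x^2/(4\ell^2k)}$. Hence $X$ has sub-Gaussian tails around its median with variance parameter $\mathrm O(k)$, which implies the claim [2, Section 2.3]. ∎

## 3 Upper bounds on the sample complexity and search effort

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$ and $W\ge1$. For some $K=\Theta(\varepsilon^{-2}\lg\frac W{\varepsilon\delta})$, Algorithm 1 uses*
$$N=\mathrm O\Big(1+\frac{\lg\beta(K)}{\varepsilon^2K}\Big)=\mathrm O(\varepsilon^{-2}\lg d)$$
*samples and $\mathrm O(KN|E|)$ time. Its output $\rho$ satisfies the following for each start $s$.*

1. *$A_\rho$ never reopens a vertex, and it always expands at most $L\,\beta(\mathrm O(K/\varepsilon))\le L\,(\frac W{\varepsilon\delta})^{\mathrm O(\varepsilon^{-3}\lg d)}$ vertices.*
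2. *With probability at least $1-\delta$ over the samples, the expected cost of the path returned by $A_\rho$ is at most $(1+\varepsilon)\mathrm{Fwd}_W(s)$.*

### 3.1 The learning algorithm

The average distance to $t$ is the wrong quantity to learn. A vertex may be close to $t$ in every instance only because one of exponentially many routes happens to be cheap, and no efficient search can find that route. We therefore average over the samples after every $K$ units of cost.

For sufficiently large constants $C_1$ and $C_2$, set
$$\eta=\frac{\varepsilon}{C_1},\qquad m=\Big\lceil\frac1\eta\Big\rceil+\ell,\qquad K=\ell\Big\lceil \frac{C_2}{\eta^{2}}\ln\frac W{\eta\delta}\Big\rceil,\qquad M=\Big\lceil\frac{C_2\ln\beta(K)}{\eta^2K}\Big\rceil .$$
With $\theta=\exp(-\eta^2K/(4c_0))$, these choices give
$$\eta K\ge\ell\qquad\text{and}\qquad\theta\le\frac{\eta\delta}{WK}.\tag{1}$$
Let $j_0=0$, and let $j_i=(\ell^2+i)m$ for $i\ge1$.

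> **Algorithm 1** (learning a staircase heuristic)
>
> 1. Divide $N=\ell M$ samples into batches $0,\dots,\ell-1$ of size $M$. Set $S_0=\{t\}$.
> 2. In round $j=0,1,\dots$, until $S_j=V$:
>    - Call $v$ a *candidate* if $1\le\mathrm{hop}(v,S_j)\le K$.
>    - Let $\mathcal P_j(v)$ be the set of simple paths from $v$ that have at most $K$ edges and end at their first vertex in $S_j$. Let $X_j(v,w)=\min_{P\in\mathcal P_j(v)}w(P)$.
>    - For each candidate $v$, compute the average $\hat\mu_j(v)$ of $X_j(v,\cdot)$ over batch $j\bmod\ell$.
>    - Obtain $S_{j+1}$ by adding to $S_j$ all candidates with $\hat\mu_j(v)\le K$.
> 3. Set $S_j=V$ for all later $j$. For $i\ge1$, let $B_i=\{v:\mathrm{hop}(v,S_{j_i})\le K\}$.
> 4. Return $\rho_v=\ell n\,(\mathrm{band}(v)-1)$, where $\mathrm{band}(v)=\min\{i:v\in B_i\}$.

For a candidate $v$ of round $j$, let $\mu_j(v)=\mathbb E_wX_j(v,w)$ and $\mathrm{err}_j(v)=\mu_j(v)-\hat\mu_j(v)$. For other vertices, let $\mathrm{err}_j(v)=0$. Let $\mathcal F_j$ consist of the sample entries read before round $j$. It determines $S_j$.

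Although batches are reused, every round reads new data, as the next lemma shows.

**Lemma 2.** *If $\mathrm{hop}(v,S_j)\le iK/\ell$, then $v\in S_{j+i}$. In particular, each vertex is a candidate in at most $\ell$ rounds. Moreover, for all $v$, $j$, and $\lambda$,*
$$\mathbb E\big[e^{\lambda\,\mathrm{err}_j(v)}\mid\mathcal F_j\big]\le e^{c_0K\lambda^2/M}.\tag{2}$$

*Proof.* A candidate within $K/\ell$ hops of $S_j$ has $X_j\le K$ for all weights, so it joins $S_{j+1}$. The first two claims follow by induction.

Round $j$ reads only links with one end a candidate and the other end a candidate or a vertex of $S_j$. Both ends lie in $S_{j+\ell}$, so the link is not read from round $j+\ell$ on. Hence no link is read from the same batch in two rounds. Given $\mathcal F_j$, the entries read in round $j$ thus have their original product distribution. Lemma 1 now yields (2). ∎

A round is implemented by a backward breadth-first search from the edges entering $S_j$, followed by $K$ Bellman–Ford iterations per sample. Both touch only edges at candidates. By Lemma 2, the total time is $\mathrm O(KN|E|)$.

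Fix a start $s$. Let $J=\min\{j:s\in S_j\}$ and $I=\mathrm{band}(s)$. Then
$$J\le\lceil\ell L/K\rceil\qquad\text{and}\qquad I\le\max\{1,J/m\}\le L.\tag{3}$$
We will show that forward algorithms pay at least about $JK$, whereas $A_\rho$ pays at most about $JK$.

### 3.2 Forward algorithms

**Lemma 3.** *Fix a forward algorithm with expected cost $c$ and at most $WL$ expected expansions. With probability at least $1-\delta/2$ over the samples,*
$$JK\le\frac c{1-3\eta}+K+4\ell\eta L.$$

*Proof.* Call $(v,j)$ *lucky* if $v$ is expanded, $v$ is a candidate of round $j$, and one of the following holds:

- (i) $\mathrm{err}_j(v)\le-\eta K$;
- (ii) some $P\in\mathcal P_j(v)$ contains no vertex expanded before $v$ and has $w(P)\le\mu_j(v)-\eta K$.

By Lemma 2, a fixed $v$ satisfies (i) in at most $\ell\theta$ rounds in expectation. The run of the algorithm is independent of the samples. Hence (i) contributes at most $\ell\theta WL$ lucky pairs in expectation.

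For (ii), condition on the samples and on the run up to the choice of $v$. The links of the paths allowed in (ii) are still unrevealed, so (ii) has probability at most $\theta$ by Lemma 1. Hence (ii) also contributes at most $\ell\theta WL$ pairs.

Let $Y$ be the number of lucky pairs. By Markov's inequality and (1), with probability at least $1-\delta/2$ the samples satisfy
$$\mathbb E[Y\mid\text{samples}]\le4\ell\theta WL/\delta\le4\ell\eta L/K.$$

Now let $u_j$ be the first vertex of the output path that lies in $S_j$. For $0\le j\le J-2$, the vertex $u_{j+1}$ has a predecessor $v\notin S_{j+1}$ on the path. Suppose that the segment from $u_{j+1}$ to $u_j$ costs at most $(1-3\eta)K$. Then the segment from $v$ to $u_j$ costs at most $(1-2\eta)K$, and so it belongs to $\mathcal P_j(v)$. Since $v\notin S_{j+1}$, we have $\hat\mu_j(v)>K$. Either (i) holds, or $\mu_j(v)>(1-\eta)K$. In the latter case the segment witnesses (ii), because the algorithm is forward. Thus $(v,j)$ is lucky.

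The output therefore costs at least $(J-1-Y)(1-3\eta)K$. Taking the expectation given the samples completes the proof. ∎

### 3.3 A\* search

We first describe the execution of $A_\rho$. Let $R=\ell K(j_1+2)=\mathrm O(mK)$.

**Lemma 4.** *The run of $A_\rho$ has no reopening and consists of phases $i=I,\dots,1$, where phase $i$ selects only vertices of band $i$. Let $a_i$ be the first vertex selected in phase $i$. Let $x_I=s$, and for $i<I$ let $x_i$ be the last vertex expanded in phase $i+1$. Then $\mathrm{hop}(x_i,a_i)\le1$, and all vertices selected in phase $i$ are within $R$ hops of $x_i$. The returned path costs at most $\sum_{i=1}^I Z_i+(I-1)\ell$, where $Z_i$ is the distance from $a_i$ to $S_{j_{i-1}}$ in the induced graph $G[B_i]$.*

*Proof.* Every vertex of $B_i$ reaches $S_{j_i}$ inside $B_i$ within $K$ hops. For $j<j_i$, every $v\in S_{j+1}\setminus S_j$ reaches $S_j$ by a path in $\mathcal P_j(v)$, and all these paths lie in $B_i$. Hence $Z_i+\ell\le R$. Since $m>\ell$, Lemma 2 also shows that an edge lowers the band by at most one.

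As long as nothing is reopened, all $g$-values are costs of simple paths and thus less than $\ell n$. So $A_\rho$ selects from the lowest band present in OPEN, and within that band it selects by least $g$-value.

When phase $i$ begins, no vertex of $B_i$ has been expanded. The open vertices of $B_i$ are $s$ if $i=I$, and children of $x_i$ otherwise. From these sources, $A_\rho$ runs Dijkstra's algorithm in $G[B_i]$. The phase ends when a vertex of $B_{i-1}$ enters OPEN or, for $i=1$, when $t$ is selected.

Until then, a path attaining $Z_i$ contains an open vertex with $g$-value at most $g_{a_i}+Z_i$. Thus the phase does not run out of vertices, and every vertex it selects satisfies
$$g\le g_{a_i}+Z_i\le g_{x_i}+R.$$
As weights are at least one, these vertices are within $R$ hops of $x_i$. We also obtain $g_{a_{i-1}}\le g_{a_i}+Z_i+\ell$ and $g_t\le g_{a_1}+Z_1$, which give the cost bound.

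Finally, the $g$-values of the selected vertices are nondecreasing, both within a phase and from one phase to the next. Hence no vertex is ever reopened. ∎

Two dependencies complicate the estimate of $Z_i$. Paths used in successive rounds may share links of the test instance. In addition, the search may be drawn toward vertices whose training estimates are too low. The next two lemmas handle these issues in turn.

An *itinerary* consists of the following choices:

- an integer $1\le I'\le\bar I:=\lceil2\ell L/(mK)\rceil$;
- vertices $x'_{I'}=s,\dots,x'_1$, each within $R$ hops of the previous one;
- for each $i\le I'$, vertices $y_{j_i-1},\dots,y_{j_{i-1}}$, where the first is within $K+1$ hops of $x'_i$ and each other one is within $K$ hops of the previous one;
- a set of *active* indices $j<j_{I'}$.

The set of itineraries does not depend on the samples. Let $\Gamma$ be the maximum of $\sum_{j\text{ active}}\mathrm{err}_j(y_j)$ over all itineraries.

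**Lemma 5.** *Let $L>mK$. For any samples, the expected cost of $A_\rho$ is at most $I(\ell K+\ell)+J(K+\ell)+\Gamma$.*

*Proof.* Fix $i$, and condition on the run up to the selection of $a_i$. No link inside $B_i$ has been revealed. We bound $Z_i$ by an auxiliary process on these links.

The process keeps a current vertex $y$, a set $F$, and a number $z$, with two invariants:

- every vertex of $F\cup\{y\}$ is at distance at most $z$ from $a_i$ in $G[B_i]$;
- only links meeting $F$ have been inspected.

Initially, $y$ is a vertex of $S_{j_i}$ with the fewest hops from $a_i$, $F=\emptyset$, and $z=\ell K$.

For $j=j_i-1,\dots,j_{i-1}$, let $y_j$ be the current vertex, which lies in $S_{j+1}$. If $y_j\in S_j$, do nothing. Otherwise call $j$ active, and obtain $w'$ from $w$ by independently resampling the links that meet $F$. Given the past, $w'$ has the original distribution inside $B_i$. Hence $X=X_j(y_j,w')$ has conditional mean
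$$\mu_j(y_j)\le K+\mathrm{err}_j(y_j).\tag{4}$$

Compute $X$ by a best-first enumeration of the prefixes of paths in $\mathcal P_j(y_j)$, in order of $w'$-cost. Stop when a complete path is selected. This inspects only links at the last vertices of the selected proper prefixes. Add those vertices to $F$, and move $y$ to the end of the complete path.

Each added vertex, and the new $y$, ends a path from $y_j$ of $w'$-cost at most $X$. Consider the part of this path that starts at its last vertex in the old set $F\cup\{y_j\}$. On this part, $w$ and $w'$ agree except possibly on the first edge. Increasing $z$ by $\ell+X$ therefore preserves the invariants.

At the end, $y\in S_{j_{i-1}}$, so $Z_i\le z$.

Every active index is less than $J$. This is clear if $s\notin S_{j_i}$. Otherwise $i=I$, and the current vertex stays at $s$ until index $J-1$. Also, $I\le\bar I$ by (3), so the processes of all phases together form an itinerary with $x'_i=x_i$. Summing (4) over the active indices and applying Lemma 4 proves the claim. ∎

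With constantly many samples, some vertices of a large graph will have badly wrong estimates. We only need that these errors do not accumulate along any itinerary.

**Lemma 6.** *If $L>mK$, then $\Gamma\le\eta L$ with probability at least $1-\delta/2$.*

*Proof.* An itinerary has at most $H=j_{\bar I}=\mathrm O(L/K)$ indices. The number of itineraries is at most
$$\bar I\,\big(\beta(R)\beta(1)\big)^{\bar I}\,\big(2\beta(K)\big)^H=\exp\big(\mathrm O((L/K)\ln\beta(K))\big),$$
where we used $\beta(R)\le\beta(K)^{\mathrm O(m)}$.

Fix one itinerary. Each $\mathrm{err}_j(y_j)$ is determined by $\mathcal F_{j+1}$. Iterating (2) bounds the moment generating function of the error sum by $\exp(c_0KH\lambda^2/M)$. Since $KH=\mathrm O(L)$, the sum exceeds $\eta L$ with probability $\exp(-\Omega(\eta^2ML))$.

We have $\eta^2ML\ge C_2(L/K)\ln\beta(K)$ and $\eta^2ML\ge\eta^2K\ge C_2\ln(2/\delta)$. For large $C_2$, a union bound completes the proof. ∎

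*Proof of Theorem 1.* By Lemma 4 and (3), at most $L\beta(R)$ vertices are expanded. This proves the first claim.

Suppose that $L\le mK$. Every vertex of a shortest $s$–$t$ path is within $\ell mK$ hops of $t$, so it lies in $S_{\ell^2m}\subseteq B_1$ by Lemma 2. Then $I=1$, and $A_\rho$ returns an optimal path by Lemma 4.

Now suppose that $L>mK$. By (1) and (3), each of $K$, $I(\ell K+\ell)$, and $J\ell$ is $\mathrm O(\eta L)$. Choose a forward algorithm within the budget whose expected cost is $c\le(1+\eta)\mathrm{Fwd}_W(s)$. By Lemmas 3, 5, and 6, with probability at least $1-\delta$ the expected cost of $A_\rho$ is at most
$$JK+\mathrm O(\eta L)\le\frac c{1-3\eta}+\mathrm O(\eta L)\le(1+\mathrm O(\eta))\,\mathrm{Fwd}_W(s).$$
Taking $C_1$ large gives the second claim. ∎

When balls in $G$ grow slowly, we can afford to compete with exhaustive search.

**Corollary 1.** *Suppose that $\beta(r)\le(r+1)^\kappa$ for a constant $\kappa$, and let $\bar L$ be a given upper bound on $L$. From $\ell$ samples, we can learn $\rho$ such that $A_\rho$ expands $L\cdot\mathrm O(\varepsilon^{-3}\lg\frac{\bar L}{\varepsilon\delta})^\kappa$ vertices. With probability at least $1-\delta$, its expected cost is at most $(1+\varepsilon)\,\mathbb E\,\mathrm{dist}_w(s,t)$.*

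*Proof.* Dijkstra's algorithm is forward and exact, and it expands at most $\beta(\ell\bar L)$ vertices. Take $W=(\ell\bar L/\varepsilon)^{C}$ for a large constant $C$ depending on $\kappa$. Then $W\ge\beta(\ell\bar L)$ and $\beta(K)\le W/(\eta\delta)$. The latter inequality gives $M=1$. ∎

## 4 Lower bounds on the sample complexity and search effort

All weights in this section lie in $\{1,2\}$. A *tail* of a vertex is a private path of $k$ edges from that vertex to $t$.

### 4.1 The number of samples

The sample size in Theorem 1 is optimal, even if the learner may output any probing algorithm with a subexponential budget.

**Theorem 2.** *Let $d\ge2$ and $\varepsilon\in(0,1/12]$. There are graphs of out-degree $d$ with $L=2k$ for which the following holds as $k\to\infty$. Suppose that a learner uses $N\le\ln d/(1152\varepsilon^2)$ samples and outputs an algorithm making at most $Q=e^{o(k)}$ probes. Then, for some $\mathcal D$ satisfying Assumption 1, with probability at least $1/2$ the learned algorithm has expected cost greater than $(1+\varepsilon)\mathrm{Fwd}_1(s)$.*

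*Proof.* Take a complete $d$-ary out-tree of depth $k$ with root $s$ and unit weights, and give every leaf a tail. Under $\mathcal D_0$, all tail weights are uniform on $\{1,2\}$. Under $\mathcal D_z$, the edges of tail $z$ instead have weight $1$ with probability $1/2+\gamma$, where $\gamma=6\varepsilon$. Under $\mathcal D_z$, we have $\mathrm{Fwd}_1(s)\le(5/2-\gamma)k$.

Draw $z$ uniformly, and let $\mathcal E$ be the event that the learned algorithm probes tail $z$ in the test instance. This event does not depend on the test weights of tail $z$. To compute its probability, we may thus draw the test instance from $\mathcal D_0$.

If the samples also came from $\mathcal D_0$, then $\mathcal E$ would have probability at most $Q/d^k$. The Kullback–Leibler divergence of the actual experiment from this one is at most $4\gamma^2Nk$. Fano's inequality gives, for large $k$,
$$\Pr[\mathcal E]\le\frac{4\gamma^2Nk+\ln2}{k\ln d-\ln Q}\le\frac14 .$$
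Fix $z$ for which this bound holds. With probability at least $1/2$, the learned algorithm probes tail $z$ with probability at most $1/2$.

A tail is entirely unrevealed when the algorithm first decides to probe it. By Hoeffding's lemma, the largest amount by which a probed tail falls below its mean has expectation at most $\sqrt{(k\ln Q)/2}=o(k)$. The expected cost is therefore at least $(5/2-\gamma/2-o(1))k$. This exceeds $(1+\varepsilon)(5/2-\gamma)k$. ∎

### 4.2 The number of expansions

For $\delta<1/2$, Theorem 1 yields a single $\rho$ that works for more than half of any set of starts. We show that the exponent of $W$ must then grow with $1/\varepsilon$, even when $\mathcal D$ is known. The reason is that A\* explores the descendants of a vertex in an order that does not depend on how it arrived there.

**Theorem 3.** *For every sufficiently small $\varepsilon>0$, there are arbitrarily large $W$ for which some graph of out-degree $2$, some distribution satisfying Assumption 1, and some set of starts have the following property. For every $\rho$ and at least half of the starts $s$, either the expected cost of $A_\rho$ exceeds $(1+\varepsilon)\mathrm{Fwd}_W(s)$, or its expected number of expansions is at least $L\,W^{\Omega(\varepsilon^{-1/3})}$.*

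*Proof.* Fix an integer $m\ge2$, and let $p$ be a large even integer. Put
$$a=2^p,\qquad b=a^m,\qquad r=ab^2,\qquad n_j=b^2(a+1)^j,\qquad k=3mp-p/2.$$
For large $p$, we have $b^3\le n_m\le2b^3$.

**Construction.** There are $n_m$ *terminals*, each with a tail whose weights are uniform on $\{1,2\}$. All other weights are $1$.

For $0\le j\le m$, a *node of height $j$* is a triple $(y,\tau,z)$. Here $y$ is a tuple of $n_j$ distinct terminals, $\tau\in\{1,\dots,b^2\}^j$, and $z\in\mathbb Z_{r+1}^m$. We regard $y$ as cut into $b^2$ equal blocks. A node of height $0$ has $n_0$ private *leaves* as children, and the $i$th leaf has an edge to the $i$th terminal of $y$.

For a node of height $j\ge1$, also write $y=(y^0,y^1,\dots,y^r)$, where $y^0$ has length $n_{j-1}$ and the other parts have length $n_{j-1}/b^2$. Its children $c_0,\dots,c_r$ are nodes of height $j-1$, defined as follows:

- the tuple of $c_0$ is $y^0$;
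- for $i\ge1$, the tuple of $c_i$ is $y^0$ with block $\tau_j$ replaced by $y^i$;
- the remaining components of $c_i$ are $(\tau_1,\dots,\tau_{j-1})$ and $z+ie_j$, where $e_j$ is the $j$th unit vector.

Each node is joined to its children by a private binary out-tree of minimum depth, with all children at the same depth. The starts are the nodes of height $m$.

Because of the labels $z$, the part of the graph below any node, down to the leaves, is a tree. A node reaches exactly the terminals in its tuple. If a node of height $j$ is uniformly random, then each child $c_i$ is uniform among nodes of height $j-1$ and independent of $\tau_j$. All paths from a start to $t$ have the same number $L=\mathrm O(mk)$ of edges.

Set $W=n_m$. A forward algorithm can expand one route to every terminal, and then all tails. Some tail has only unit weights, except with probability at most $\exp(-n_m2^{-k})\le e^{-\sqrt a}$. Hence $\mathrm{Fwd}_W(s)=L+o(1)$ as $p\to\infty$.

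**Counting the terminals reached by A\*.** Fix $\rho$. For a node $v$, order the leaves below $v$ by running best-first search on the tree below $v$, with key equal to depth plus $\rho$ and the fixed tie-breaking rule. In a run from any ancestor of $v$, all keys in this tree are shifted by the same amount. So the leaves below $v$ are always expanded in this order.

Let $f_v(q)$ be the number of distinct terminals adjacent to the first $q$ leaves, using all leaves if there are fewer than $q$. For $v$ of height $j$, let
$$\varphi_v=\max_{q\ge0}\big(f_v(q)-q/b^j\big).$$
We claim that the average of $\varphi_v$ over nodes of height $j$ is at most $2jn_j/a$. At height $0$, we have $\varphi_v=0$.

For a node $c$ of height $j-1$, let $f_c^\sigma(q)$ count only the terminals in block $\sigma$ of its tuple. Let $\psi_c^\sigma=\max_q(f_c^\sigma(q)-q/b^j)$. Since $f_c^\sigma\le n_{j-1}/b^2$, the maximum is attained at some $q\le q^*:=n_{j-1}b^{j-2}$. Therefore
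$$\sum_\sigma\psi_c^\sigma\le f_c(q^*)\le\varphi_c+n_{j-1}/b.$$

A prefix of the leaf order of $v$ consists of prefixes of the leaf orders of its children. For $i\ge1$, the terminals in $y^i$ can be reached only through $c_i$, where they form block $\tau_j$. Hence $\varphi_v\le n_{j-1}+\sum_{i=1}^r\psi_{c_i}^{\tau_j}$. Averaging, and using the independence of $c_i$ and $\tau_j$, we get
$$\mathbb E\varphi_v\le n_{j-1}+\frac r{b^2}\Big(\mathbb E\varphi_c+\frac{n_{j-1}}b\Big)\le a\,\mathbb E\varphi_c+2n_{j-1}.$$
Since $n_j\ge an_{j-1}$, the claim follows by induction.

**Cost of A\*.** By Markov's inequality, at least half of the starts have $\varphi_s\le8mb^3/a$. Suppose that, from such a start, $A_\rho$ makes at most $b^m$ expansions in expectation. Then it reaches at most $\varphi_s+1\le9mb^3/a$ terminals in expectation.

Choose $\alpha<1/2$ with binary entropy $1/(12m)$, so that $\alpha=\Omega(1/(m\lg m))$. A tail is unrevealed when its terminal is first reached. It has at most $\alpha k$ edges of weight $2$ with probability at most $2^{-k+k/(12m)}$. So $A_\rho$ reaches such a tail with probability at most
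$$9m\,(b^3/a)\,2^{-k+k/(12m)}\le9m\,2^{-p/4}=o(1).$$
Its expected cost is thus at least $L+(1-o(1))\alpha k\ge(1+\Omega(m^{-3}))L$.

Taking $m$ to be a small constant multiple of $\varepsilon^{-1/3}$ makes this greater than $(1+\varepsilon)\mathrm{Fwd}_W(s)$. Finally, $b^m\ge LW^{m/4}$ for large $p$. ∎

The independence assumption cannot simply be dropped from Theorem 1.

**Example 1.** Take a binary out-tree of depth $2k$ with root $s$, and give every leaf a tail. For each vertex $u$ of depth $k$, fix a secret, uniformly random leaf $z(u)$ below it. An instance picks $u$ uniformly. It gives weight $1$ to the $s$–$u$ path, to all tree edges below depth $k$, and to the tail of $z(u)$. All other weights are $2$.

A forward algorithm that knows $z$ pays $3k$ with $L=3k$ expansions. A learner with $o(2^k)$ samples has, with probability $1-o(1)$, never seen the vertex $u$ of the test instance. With $o(2^k)$ probes, it then misses the cheap tail with probability $1-o(1)$ and pays at least $4k$. Here $2^k=n^{1/2-o(1)}$.

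## 5 Toward optimality among all search algorithms

Forward search can be worse than general probing by a constant factor.

**Example 2.** Take a binary out-tree of depth $k$ from $s$ with unit weights. Identify its leaves with those of a binary in-tree of depth $k$ to $t$, whose weights are uniform on $\{1,2\}$. Walking greedily backward from $t$ gives expected cost $9k/4$ with $3k$ probes.

A forward algorithm must expand the leaf on its output path while the rest of that path is unrevealed. For each such expansion, the rest costs at most $(3/2-x)k$ with probability at most $e^{-2x^2k}$. With $e^{o(k)}$ expected expansions, the expected cost is therefore at least $(5/2-o(1))k$.

A general algorithm may start at many places, grow segments in both directions, and interleave these activities arbitrarily. We show that two operations capture all of this: splitting a problem at a waypoint, and advancing its two ends together. The parameters in this section are chosen anew.

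**Theorem 4.** *Suppose that in-degrees are also at most $d$. Let $\varepsilon,\delta\in(0,1/2]$, and let $T\ge1$ be an integer. From $\mathrm O(T\lg\frac{nT}{\varepsilon\delta})$ samples, we can learn in time $\mathrm{poly}(n,T,1/\varepsilon,\lg(1/\delta))$ a probing algorithm that makes $(T/\varepsilon)^{\mathrm O(\varepsilon^{-2}\lg d)}$ probes. With probability at least $1-\delta$, its expected cost is at most $(1+\varepsilon)\mathrm{All}_T(s)$ simultaneously for all $s$ with $\mathrm{hop}(s,t)\le T$.*

The competitors now include A\* with reopening, bidirectional search, and lazy edge evaluation.

### 5.1 Learning a heuristic function on pairs

For sufficiently large constants $C_1$ and $C_2$, set
$$\eta=\frac\varepsilon{C_1},\quad D=\Big\lceil\frac{C_2}\eta\ln\frac T\eta\Big\rceil,\quad K=\Big\lceil\frac{16D}\eta\Big\rceil,\quad R=3\ell K+3D,\quad J=2\ell T.$$
Let $\theta=3\exp(-D^2/(8\ell^2R))$. Then $D\ge2\ell$ and
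$$T(2T+2)^2(R+1)^2(J+1)\,\theta<\eta/2.\tag{5}$$

For $\mathcal S\subseteq V\times V$, let $\mathcal E(a,b,r,r',\mathcal S)$ be the event that some $(a',b')\in\mathcal S$ satisfies $\mathrm{dist}_w(a,a')\le r$ and $\mathrm{dist}_w(b',b)\le r'$. We write $p(r,r')$ for its probability when the other arguments are clear.

For $r,r'\le R$, this event is witnessed by two paths with at most $2R$ links in total. Changing fewer than $D/\ell$ of these links raises the cost of each path by less than $D$. Proposition 1 thus gives
$$p(r,r')\,\big(1-p(r+D,r'+D)\big)\le\theta/3.\tag{6}$$

> **Algorithm 2** (learning a heuristic on pairs)
>
> Let $\mathcal S_0=\{(v,v):v\in V\}$. For $j=1,\dots,J$, draw a new batch of samples. Obtain $\mathcal S_j$ by adding to $\mathcal S_{j-1}$ every pair $(a,b)$ to which one of two rules applies.
>
> - *Split at $c$:* $(a,c)\in\mathcal S_i$ and $(c,b)\in\mathcal S_{j-i}$ for some $0<i<j$.
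> - *Move by $(r,r')$:* $r,r'\in[2D,R]$ are integers with $r+r'\le j$, and $\mathcal E(a,b,r-2D,r'-2D,\mathcal S_{j-r-r'})$ holds in at least half of the batch.
>
> Let $\rho(a,b)$ be the least $j$ with $(a,b)\in\mathcal S_j$, or $\infty$ if there is none. Store one rule by which the pair entered.

Use batches of size $\mathrm O(\lg\frac{nT}{\varepsilon\delta})$. By Hoeffding's inequality, with probability at least $1-\delta$ all tested frequencies are within $1/6$ of their probabilities. We fix a table for which this holds. Then (6) has two consequences.

- **(M1)** Let $r,r'\in[0,3\ell K]$ be integers such that $\mathcal E(a,b,r,r',\mathcal S_i)$ has probability at least $\theta$. Then $\rho(a,b)\le i+r+r'+6D$, provided that this number is at most $J$. Indeed, $p(r+D,r'+D)\ge2/3$, so the move by $(r+3D,r'+3D)$ applies.
- **(M2)** If $(a,b)$ entered $\mathcal S_j$ through a move by $(r,r')$, then $\mathcal E(a,b,r-D,r'-D,\mathcal S_{j-r-r'})$ has probability at least $1-\theta$. Indeed, $p(r-2D,r'-2D)\ge1/3$.

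### 5.2 Probing algorithms

**Lemma 7.** *Let $L\ge K$. If an algorithm with at most $T$ probes has expected cost $c$, then $\rho(s,t)\le(1+\eta)^2c$.*

*Proof.* Let *time $\tau$* be the moment when the $\tau$th link has been chosen but not yet revealed. A vertex is *known* at that time if it is $s$, $t$, or an end of one of the first $\tau$ chosen links.

Consider known vertices $a$ and $b$, and integers $r,r'\in[0,R]$ and $i\in[0,J]$. We say that a *surprise* occurs if $\mathcal E(a,b,r,r',\mathcal S_i)$ has probability less than $\theta$ but is witnessed by paths whose links are all unrevealed at time $\tau$. Given the history, each potential surprise has probability less than $\theta$. By (5), the probability of any surprise is less than $\eta/2$.

By Markov's inequality, the output costs at most $(1+\eta)c$ with probability at least $\eta/2$. We can therefore fix a run without surprises whose output $P$ satisfies $w(P)\le(1+\eta)c$.

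Call a subpath of $P$ with at least one edge a *gap* if, at some time, its ends are known and all its links are unrevealed. The path $P$ itself is a gap. Every gap with at least two edges splits into two gaps: when the first of its links is chosen, an end of that link is a known interior vertex.

For a subpath $Q$, write $|Q|$ for its number of edges and $\rho(Q)$ for the value of $\rho$ at its ends. We claim that every gap with $|Q|\ge K$ satisfies
$$\rho(Q)\le w(Q)+8D\,(2|Q|/K-1).\tag{7}$$
The right-hand side is at most $(1+\eta)w(Q)\le J$. Thus (7) for $Q=P$ proves the lemma, and all indices used below stay within the table.

Let $Q$ be a gap, and let $Q'$ be a subpath of it that omits at most $3K$ edges. The two omitted ends of $Q$ witness an event with target $\mathcal S_{\rho(Q')}$, whose radii are their costs rounded up. There is no surprise, so (M1) gives
$$\rho(Q)\le\rho(Q')+w(Q)-w(Q')+8D\tag{8}$$
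whenever the right-hand side is at most $J$.

We prove (7) by induction on $q=|Q|$. If $q\le3K$, apply (8) with $Q'$ a single vertex. Otherwise, repeatedly split $Q$ into two gaps and keep the longer part. Let $Q^*$ be the last gap in this sequence with more than $q-K$ edges, possibly $Q$ itself. Let its parts be $Q_1$ and $Q_2$, where $|Q_2|\le|Q_1|\le q-K$.

If $|Q_2|\ge K$, then induction and the split rule give $\rho(Q^*)\le w(Q^*)+8D(2q/K-2)$. Applying (8) with $Q'=Q^*$ yields (7).

If $|Q_2|<K$, then $|Q_1|>q-2K>K$. Induction gives $\rho(Q_1)\le w(Q_1)+8D(2q/K-3)$. Applying (8) with $Q'=Q_1$ yields (7). ∎

### 5.3 Bidirectional search

The following procedure executes the stored rules. Its sets $A\ni a$ and $B\ni b$ record what the ancestors of the current call have reached. Running into these sets creates a shortcut, which is why overlaps between moves do no harm.

> **Algorithm 3** $\mathrm{Connect}(a,b,A,B)$, for $\rho(a,b)<\infty$
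>
> 1. If $A\cap B\ne\emptyset$, return.
> 2. If the rule of $(a,b)$ is a split at $c$, call $\mathrm{Connect}(a,c,A,B\cup\{c\})$ and $\mathrm{Connect}(c,b,A\cup\{c\},B)$, and return.
> 3. Otherwise the rule is a move by $(r,r')$. Let $U=\{v:\mathrm{hop}(a,v)\le R\}$ and $U'=\{v:\mathrm{hop}(v,b)\le R\}$. Probe all links inside $U$ and inside $U'$.
> 4. Obtain $A'$ by adding to $A$ the vertices at distance at most $r$ from $A\cap U$ in $G[U]$. Obtain $B'$ by adding to $B$ the vertices at distance at most $r'$ to $B\cap U'$ in $G[U']$. If $A'\cap B'\ne\emptyset$, return.
> 5. Take the first pair $(a',b')\in(A'\cap U)\times(B'\cap U')$, in a fixed order, with $\rho(a',b')\le\rho(a,b)-r-r'$. Call $\mathrm{Connect}(a',b',A',B')$. If there is no such pair, fail.

**Lemma 8.** *Fix $a\in A$ and $b\in B$ with $\rho(a,b)=j<\infty$, and fix any values of the links meeting $A\cup B$. With probability at least $1-j\theta$ over the other links, the links probed by $\mathrm{Connect}(a,b,A,B)$ contain a path from $A$ to $B$ of cost at most $j$.*

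*Proof.* We use induction on $j$. If $A\cap B\neq\emptyset$, a one-vertex path suffices. This includes the case $j=0$.

For a split at $c$, apply induction to both calls, averaging over the links at $c$, and take a union bound. We obtain a path from $A$ to $B\cup\{c\}$ and a path from $A\cup\{c\}$ to $B$, of total cost at most $j$. One of them, or their concatenation, goes from $A$ to $B$.

For a move, obtain $w'$ from $w$ by resampling the links that meet $A\cup B$. Then $w'\sim\mathcal D$. By (M2), with probability at least $1-\theta$ there is $(a',b')\in\mathcal S_{j-r-r'}$ with an $a$–$a'$ path of $w'$-cost at most $r-D$ and a $b'$–$b$ path of $w'$-cost at most $r'-D$.

The first path lies in $U$. Consider its part from its last vertex in $A$, stopped at the next vertex of $B$ if there is one. On this part, $w$ and $w'$ can differ only on the first and last edges. Its $w$-cost is therefore at most $r-D+2\ell\le r$. Hence $A'$ meets $B$, or $a'\in A'\cap U$. Symmetrically, $B'$ meets $A$, or $b'\in B'\cap U'$. So the call fails in Step 5 with probability at most $\theta$.

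If $A'$ meets $B'$, we have a path of cost at most $r+r'\le j$. Otherwise, note that the event that $(A',B')$ equals a given pair of sets depends only on links meeting those sets. Given $A'$, $B'$, and these links, the other links retain their distribution. Induction yields an $A'$–$B'$ path of cost at most $j-r-r'$, except with probability at most $(j-1)\theta$. Extending it at both ends completes the proof. ∎

*Proof of Theorem 4.* Given $s$, probe a fewest-edge $s$–$t$ path and all links among the vertices within $R$ hops of $s$. If $\rho(s,t)<\infty$, run $\mathrm{Connect}(s,t,\{s\},\{t\})$. Return the cheapest path among the probed links. There are at most $J$ moves, so the number of probes is $\mathrm O(Jd^{R+2})=(T/\varepsilon)^{\mathrm O(\varepsilon^{-2}\lg d)}$.

If $L<K$, a shortest path has fewer than $\ell K\le R$ edges, and the output is optimal. Otherwise, Lemmas 7 and 8 bound the expected cost by
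$$\rho(s,t)+J\theta\,\ell L\le(1+\eta)^2\mathrm{All}_T(s)+\eta\ell L\le(1+\varepsilon)\mathrm{All}_T(s).$$
Algorithm 2 runs in polynomial time, since it needs only all-pairs distances in each sample and an enumeration of the rules. ∎

The table does not depend on $t$, so the same samples serve all goals at once.

## 6 Conclusion and discussion

For independent bounded weights, we have shown that $\Theta(\varepsilon^{-2}\lg d)$ samples are necessary and sufficient to make A\* competitive with all forward search algorithms, and that the heuristic function can be computed in near-linear time. The overhead in expansions is polynomial, and its degree is necessarily polynomial in $1/\varepsilon$. A heuristic function on pairs extends the comparison to all probing algorithms.

Several quantitative questions remain. The exponent of $W$ for A\* lies between $\Omega(\varepsilon^{-1/3})$ and $\mathrm O(\varepsilon^{-3}\lg d)$, and we have not tried to make the constants practical. We do not know whether constantly many samples suffice in Theorem 4, or whether another efficiently learnable search can achieve an exponent independent of $\varepsilon$.

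Our model also has limitations. It excludes strong correlations, as Example 1 shows it must, and so it does not affect the distribution-free pseudo-dimension bounds of [15]. It also excludes edges that can fail altogether, because a single edge can then dominate the cost and concentration is lost. Finally, our learners store explicit tables. Extending the guarantees to heuristic functions computed from features would make them applicable to implicitly represented state spaces.

## References

1. L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, 2, 2019.
2. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
3. J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten. Greedy lattice animals I: Upper bounds. *Annals of Applied Probability*, 3, 1993.
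4. D. de Champeaux and L. Sint. An improved bidirectional heuristic search algorithm. *Journal of the ACM*, 24, 1977.
5. R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 32, 1985.
6. E. Futuhi and N. R. Sturtevant. Learning admissible heuristics for A\*: Theory and practice. *ICLR*, 2026. arXiv:2509.22626.
7. C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.
8. R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46, 2017.
9. N. Haghtalab, S. Mackenzie, A. D. Procaccia, O. Salzman, and S. S. Srinivasa. The provable virtue of laziness in motion planning. *ICAPS*, 2018.
10. P. E. Hart, N. J. Nilsson, and B. Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 4, 1968.
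11. J. Hoffmann and B. Nebel. The FF planning system: Fast plan generation through heuristic search. *Journal of Artificial Intelligence Research*, 14, 2001.
12. K. Karntikoon, Y. Shen, S. Gollapudi, K. Kollias, A. Schild, and A. Sinop. First passage percolation with queried hints. arXiv:2403.10640, 2024.
13. R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21, 1983.
14. R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 19, 2009.
15. S. Sakaue and T. Oki. Sample complexity of learning heuristic functions for greedy-best-first and A\* search. *NeurIPS*, 2022. arXiv:2205.09963.
16. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.
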